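\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cdir}{C_{\rm dir}}
\newcommand{\Cind}{C_{\rm ind}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\Box$}

\title{A Staircase Law for Mapping the Transpose Pattern\\ on PERCS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PERCS network consists of $k$ supernodes, every two of which are joined by D-links.
Chakaravarthy et al.\ showed how to map the two-dimensional Transpose pattern when whole rows or
columns can be packed into supernodes. For their mapping, direct routing gives about twice the D-link
throughput of indirect routing. We study the least D-link congestion of any mapping of Transpose on a
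grid with sides $P_1\geq\dots\geq P_d$, in units in which their mapping has congestion one.
For fixed $d$, parameters that are powers of two, and large $k$ away from the thresholds below, the
optimum under direct routing is $m+o(1)$, where $m$ is the least index with
$P_1\cdots P_{m-1}P_m^2\geq k^2$; it is unbounded if there is no such index.
Edge isoperimetry only gives the least index $j$ with $P_1\cdots P_j\geq k$, and the optimum under
indirect routing is $2j+o(1)$. Hence the advantage of direct routing can be arbitrarily close to none,
and direct routing can lose by a factor approaching $d/4$.
For the actual machine, we find the exact optimum under direct routing for every two-dimensional grid
whose sides are powers of two, including the $256\times256$ grid that the earlier scheme does not cover.
\end{abstract}

\section{Introduction}
\label{intro}
The IBM PERCS system is a two-level direct network. Its processors are grouped into {\em supernodes},
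and each pair of supernodes has its own bundle of long cables, called {\em D-links}.
Under {\em direct routing}, a message crosses the bundle between its source and its destination.
Under {\em indirect routing}, it crosses two bundles, by way of an intermediate supernode.
Indirect routing thus doubles the traffic, but spreads it evenly.

The mapping of tasks to supernodes has two goals: to make the traffic between supernodes small,
and to make it uniform over all pairs. When both goals can be met, direct routing wins by a factor
of two. This paper measures how strongly they conflict for the {\em Transpose} pattern. In this pattern,
which arises in parallel FFTs, the tasks form a grid and communicate all-to-all along each line.

The closest prior work is that of Chakaravarthy et al.~\cite{percs}, who formulated the two goals.
For a two-dimensional grid with a side dividing the supernode size, they assign whole rows or columns
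to supernodes and obtain the factor of two. They do not treat grids with two long sides, and they
prove no bound that holds for all mappings. Other studies of two-level networks evaluate blocked and random
placements~\cite{bhatele,jain,random} or analyze nearest-neighbor patterns~\cite{prisacari}.
The bounds we know of that apply to all mappings of Transpose concern the {\em total} traffic out of a
set of tasks. They come from the edge-isoperimetric theorems of Harper~\cite{harper} and
Lindsey~\cite{lindsey} (see~\cite{oltchik} for their use in the study of contention), or from
eigenvalues~\cite{donath,haemers}. Traffic between {\em pairs} of classes is the subject of harmonious
coloring, which allows one edge per pair; Edwards~\cite{edwards} treats graphs of bounded degree.
Such colorings keep no edge inside a class, so the conflict does not arise there.

{\bf Our contributions.}
Consider Transpose on a $d$-dimensional grid with sides $P_1\geq\dots\geq P_d$, mapped to $k$ supernodes.
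Let $\Cdir$ and $\Cind$ be the least possible load on the busiest D-link under the two routing schemes.
Section~\ref{problem} scales these so that spreading the traffic of one dimension evenly over all
D-links costs one. Define the thresholds
\[
T_r=P_1P_2\cdots P_{r-1}P_r^{\,2}\qquad(1\leq r\leq d).
\]
Our main result is that $\Cdir$ climbs a staircase whose steps lie at $k^2\approx T_r$.

\begin{theorem}
\label{thm:main}
Fix $1\leq m\leq d$, and consider a sequence of instances with $k\to\infty$.
\begin{itemize}
\item[(a)] If $T_r=o(k^2)$ for all $r<m$, then $\Cdir\geq m-o(1)$.
\item[(b)] If $T_m/(k\log k)^2\to\infty$ and $k$ divides $P_1\cdots P_m$, then $\Cdir\leq m+o(1)$.
\item[(c)] If $T_r=o(k^2)$ for all $r\leq d$, then $\Cdir\to\infty$.
\end{itemize}
\end{theorem}

The divisibility in (b) is automatic when all parameters are powers of two.
The main point is part (a). It shows that a mapping with uniform traffic must send more traffic than
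isoperimetry requires, and it finds the exact amount. We obtain the following consequences and complements.
\begin{itemize}
\item {\bf Equal sides.} Let all sides equal $N$ and let $k=N^\kappa$, with $N$ and $k$ powers of two.
For fixed $1<\kappa\leq(d+1)/2$ other than $3/2$, and $N\to\infty$,
\[
\Cdir\to\lceil2\kappa\rceil-1\qquad\mbox{and}\qquad\Cind\to2\lceil\kappa\rceil .
\]
The isoperimetric bound is $\lceil\kappa\rceil$. As $\kappa$ grows, balancing the load by the mapping
therefore costs the same factor of two as balancing it by the routing.
For $\kappa>3/2$ we give an explicit mapping that attains the limit.
\item {\bf Unequal sides.} For each fixed $d\geq3$ there are instances with $\Cdir\to d$ and $\Cind\to4$.
\item {\bf The actual machine.} Among two-dimensional grids with power-of-two sides, the scheme
of~\cite{percs} has optimal D-link throughput under direct routing whenever it applies.
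The one remaining grid is $256\times256$. We prove that its optimum is exactly $160$~GB/s, half of what
the formula of~\cite{percs} would suggest, and we attain it with an overall throughput of at least $80$~GB/s.
\item {\bf Short sides.} The picture changes when $d$ is not fixed. If all sides equal two and $d$ is
slightly larger than $2\log k$ or more, direct routing beats indirect routing by a factor of at least $4/3-o(1)$.
\end{itemize}

As in~\cite{percs}, we consider one job that fills the machine, and we measure only link loads.
Except for the $256\times256$ grid, we consider only the D-links. The asymptotic results let the
number and size of the supernodes grow beyond those of the hardware. They apply to any network with equal
capacity between all pairs of groups, such as a fully connected Dragonfly~\cite{dragonfly}.

\section{PERCS Architecture}
\label{architecture}
We recall the parts of the model of~\cite{percs} that we need. There are $k\geq2$ supernodes
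(written $n_s$ there), each with $S$ processors. Every two supernodes are joined by $n_d$ D-links.

In the actual machine, $S=128$ and $kn_d\leq512$; we put $h=kn_d/32$.
A supernode has $32$ {\em nodes} of four processors each, and communication within a node is free.
Every two nodes of a supernode are joined by an {\em L-link}, of type LL or LR. In each direction,
the D, LL and LR-links carry $10$, $21$ and $5$~GB/s, respectively.
When $n_d=1$, the D-link to supernode $b$ is attached to the node numbered $b\bmod32$.

\section{Problem Statement}
\label{problem}
The tasks form the grid $\Omega=[P_1]\times\dots\times[P_d]$, where $P_1\geq\dots\geq P_d\geq2$ and
$n=|\Omega|=kS$. An {\em $i$-line} is a set of $P_i$ tasks that agree outside coordinate $i$.
For every $i$, each task sends $1/(dP_i)$ units of data to each task on its $i$-line, itself included.
The case $d=2$ is the Transpose pattern of~\cite{percs}.
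A {\em mapping} is a function $\pi:\Omega\to[k]$ that takes each value $S$ times. We refer to its values
as {\em colors}. Logarithms written $\log$ are to base two.

{\bf Throughput Analysis: }
Let $X$ be a uniformly random task, and let $X^{(i)}$ be a uniformly random task on the $i$-line
through $X$. For sets of tasks $A$ and $B$, put
\[
w(A,B)=\sum_{i=1}^d\Pr[X\in A,\ X^{(i)}\in B].
\]
This is symmetric in $A$ and $B$. We identify a color with its set of tasks, so that supernode $a$ sends
$(n/d)\,w(a,b)$ units to supernode $b$. If the largest load on a D-link is $L$, we define the
{\em congestion} to be $C=L\cdot dk^2n_d/n$. For $S=128$, the D-link throughput of~\cite{percs} is
\begin{equation}
\label{eqn:tau}
\tau_{\rm D}=\frac{4\times10}{L}=\frac{10\,dh}{C}\ \mbox{GB/s}.
\end{equation}

{\bf Mapping Problem: }Find the least congestion over all mappings. We denote it by $\Cdir$ under
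direct routing and by $\Cind$ under indirect routing.

\section{Direct Routing}
\label{direct}
After describing the routing scheme, we prove the lower bounds of Theorem~\ref{thm:main}.
We then give mappings for general grids, for two-dimensional grids, and for grids with sides two.

\subsection{Routing Scheme}
The data from supernode $a$ to supernode $b$ is divided equally among the $n_d$ links between them,
along paths of the form L-D-L. The congestion of a mapping is therefore
\[
C(\pi)=k^2\max_{a\neq b}w(a,b).
\]

\subsection{Principles}
\label{principles}
Fix a mapping $\pi$. Its total traffic between supernodes is measured by
\[
I(\pi)=\sum_{a\neq b}w(a,b)=\sum_{i=1}^d\Pr[\pi(X)\neq\pi(X^{(i)})].
\]
Averaging over the $k(k-1)$ ordered pairs of colors gives
\begin{equation}
\label{eqn:avg}
C(\pi)\geq\frac{k}{k-1}\,I(\pi).
\end{equation}

For $K\subseteq[d]$, let $\Omega_K=\prod_{i\in K}[P_i]$ and $P_K=|\Omega_K|$.
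Each $z\in\Omega_K$ defines a {\em slice} $\{x:x_K=z\}$. Let $p_a(z)$ be the fraction of this slice that
has color $a$, and define
\[
\beta_K=\E_{z\in\Omega_K}\sum_a p_a(z)^2 .
\]
This is the probability that two independent tasks from a random slice have the same color.
In particular, $\beta_\emptyset=1/k$ and $\beta_{[d]}=1$.
The two principles of~\cite{percs}, load reduction and load distribution, push these numbers in
opposite directions.

\begin{lemma}[Load reduction]
\label{lem:reduce}
For $1\leq m\leq d$, we have $I(\pi)\geq m-\sum_{|K|=m-1}\beta_K$.
\end{lemma}

\begin{lemma}[Load distribution]
\label{lem:distribute}
Let $i\in K\subseteq[d]$ and $\epsilon=C(\pi)P_KP_i/k^2$. Then
\[
\beta_K\leq\sqrt{2\epsilon}+\sqrt{2\beta_{K\setminus\{i\}}}\,.
\]
\end{lemma}

The first lemma is a standard spectral estimate, proved in Appendix~\ref{app:reduce}. It says that a
mapping saves traffic only by making colors dense in large slices. The second is our main tool.
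It says that, for small $\epsilon$, density in slices persists when one more coordinate is set free.
Repeating this would make a color dense in the whole grid, which is impossible.
We first carry out this deduction and then prove the lemma.

\subsubsection*{Proof of Theorem~\ref{thm:main}(a) and (c)}
Let $0\leq R\leq d$. Suppose that $\delta\geq1/k$ and that $\delta\geq C(\pi)T_r/k^2$ for $1\leq r\leq R$.
We claim that
\begin{equation}
\label{eqn:beta}
\beta_K\leq5\,\delta^{1/2^{|K|}}\qquad\mbox{whenever }|K|\leq R.
\end{equation}
This is clear if $\delta\geq1$ or $K=\emptyset$. Otherwise let $r=|K|$, and let $i$ be the largest
element of $K$. The sides are nonincreasing, so $P_KP_i\leq T_r$.
Lemma~\ref{lem:distribute} and induction on $r$ give
\[
\beta_K\leq\sqrt{2\delta}+\sqrt{10}\,\delta^{1/2^r}\leq(\sqrt2+\sqrt{10})\,\delta^{1/2^r}\leq5\,\delta^{1/2^r}.
\]

Now put $\delta=\max\{1/k,\ mT_1/k^2,\dots,mT_{m-1}/k^2\}$. If $C(\pi)\leq m$, then (\ref{eqn:beta})
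holds with $R=m-1$, and (\ref{eqn:avg}) and Lemma~\ref{lem:reduce} yield
\begin{equation}
\label{eqn:finite}
C(\pi)\geq m-5\binom{d}{m-1}\delta^{1/2^{m-1}}.
\end{equation}
If $C(\pi)>m$, this is trivial. So (\ref{eqn:finite}) holds for every mapping of every instance.
Under the hypothesis of (a) we have $\delta\to0$, and (a) follows.

For (c), suppose that $\Cdir$ is bounded along a subsequence. For optimal mappings in this subsequence,
(\ref{eqn:beta}) holds with $R=d$ and some $\delta\to0$. This contradicts $\beta_{[d]}=1$.
\qed

\subsubsection*{Proof of Lemma~\ref{lem:distribute}}
Let $\mu$ be the uniform probability measure on $Y=\Omega_{[d]\setminus K}$. For $z\in\Omega_K$ and a
color $a$, let $A_{z,a}=\{y\in Y:\pi(z,y)=a\}$. Then $\mu(A_{z,a})=p_a(z)$.

Fix a line $\ell$ of $\Omega_K$ in direction $i$. Let $z,z'\in\ell$, possibly equal, and let $a\neq b$.
With probability $1/(P_KP_i)$, the task $X$ lies in the slice of $z$ and $X^{(i)}$ lies in the slice of $z'$.
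Given this event, their common $Y$-part is uniform. Hence
$w(a,b)\geq\mu(A_{z,a}\cap A_{z',b})/(P_KP_i)$, and so
\begin{equation}
\label{eqn:overlap}
\mu(A_{z,a}\cap A_{z',b})\leq\epsilon .
\end{equation}

Since $k\geq2$, some line of $\Omega$ has two colors, so $\epsilon>0$. Put $\eta=\sqrt{2\epsilon}$ and
$g_a=\max_{z\in\ell}p_a(z)$. Let $H$ be the set of colors with $g_a\geq\eta$, and let $G=\sum_{a\in H}g_a$.
Note that $|H|\leq G/\eta$. We bound $G$ by the second-moment argument of the Johnson
bound~\cite{johnson}. For each $a\in H$, choose a set $B_a=A_{z,a}$ with $z\in\ell$ and $\mu(B_a)=g_a$.
By (\ref{eqn:overlap}),
\[
G^2=\Big(\E_\mu\sum_{a\in H}1_{B_a}\Big)^2\leq\E_\mu\Big(\sum_{a\in H}1_{B_a}\Big)^2
\leq G+\epsilon|H|^2\leq G+\frac{G^2}{2}.
\]
Thus $G\leq2$, however long the line is. As $g_a\leq1$, we also have $\sum_{a\in H}g_a^2\leq2$.

Let $\bar p_a=\E_{z\in\ell}\,p_a(z)$. For each $z\in\ell$, the colors outside $H$ contribute at most
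$\eta\sum_ap_a(z)=\eta$ to $\sum_ap_a(z)^2$. By the Cauchy--Schwarz inequality,
\[
\E_{z\in\ell}\sum_ap_a(z)^2\leq\eta+\sum_{a\in H}g_a\bar p_a\leq\eta+\Big(2\sum_a\bar p_a^{\,2}\Big)^{1/2}.
\]
Finally, average over $\ell$. The left side becomes $\beta_K$. The lines $\ell$ correspond to the points
of $\Omega_{K\setminus\{i\}}$, so the average of $\sum_a\bar p_a^{\,2}$ is $\beta_{K\setminus\{i\}}$.
The concavity of the square root completes the proof.
\qed

\subsection{Mapping Strategies for General Grids}
\label{general}
We now match the lower bound. A random scheme handles arbitrary sides. For equal sides and $m\geq3$,
an algebraic scheme removes both the error term and the logarithm.

\subsubsection*{Blocking Strategies}
The idea of assigning blocks of tasks at random is due to Bhatele et al.~\cite{bhatele}.
The next lemma, proved in Appendix~\ref{app:random}, shows when it distributes the load evenly.

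\begin{lemma}
\label{lem:random}
Let $\Omega$ be partitioned into $V$ blocks of equal size, where $k$ divides $V$. Let $\rho,\Delta>0$.
Suppose that $w(A,B)\leq\rho$ for all distinct blocks $A,B$, and that $\sum_{B\neq A}w(A,B)\leq\Delta/V$
for every block $A$. Put
\[
\theta=\frac{6k}{V}+\frac{4\rho k^2\log V}{\Delta}\qquad\mbox{and}\qquad\gamma=3\sqrt{\theta\ln k}.
\]
If $\gamma\leq1$, then $\Cdir\leq(1+\gamma)\Delta\,k/(k-1)$.
\end{lemma}

{\it Proof of Theorem~\ref{thm:main}(b): }
Take as blocks the slices that fix the first $m$ coordinates, so $V=P_1\cdots P_m$.
Only these $m$ directions lead out of a block, so we may take $\Delta=m$. Two distinct blocks communicate
only if they differ in exactly one coordinate $i\leq m$, and then $w(A,B)=1/(VP_i)$.
So we may take $\rho=1/T_m$.

Let $t=T_m/k^2$; by hypothesis, $\log k=o(\sqrt t)$. Since $\sqrt{T_m}\leq V\leq T_m$,
\[
\theta\leq\frac{6}{\sqrt t}+\frac{4(\log t+2\log k)}{t}=O(1/\sqrt t).
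\]
Hence $\gamma\to0$, and $\Cdir\leq m+o(1)$.
\qed

\subsubsection*{Field Color Mapping Scheme}
The following scheme uses field multiplication in the manner of pairwise independent hashing~\cite{carter}.

\begin{lemma}
\label{lem:field}
Let all sides equal $N$, and let $N$ and $k$ be powers of two. If $3\leq m\leq d$ and $k^2\leq N^{m+1}$,
then there is an explicit mapping with $C(\pi)\leq m$.
\end{lemma}

{\it Proof: }
Write $N=2^s$, and view each coordinate as a vector in $\F_2^s$. Given a task $x$, let $c=x_1+\dots+x_m$.
Split the bits of $(x_1,\dots,x_{m-1})$ into a string $y$ of length $p=\lceil(m-1)s/2\rceil$ and a string
$z$ of length $q=\lfloor(m-1)s/2\rfloor$. The map $(x_1,\dots,x_m)\mapsto(c,y,z)$ is a linear bijection.
Since $m\geq3$, we have $p\geq s$. We may therefore regard $y$ and $c$ (padded with zeros) as elements
of the field $\F_{2^p}$. Let $\lambda:\F_{2^p}\to\F_2^q$ be linear and onto, and define
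\[
\pi_0(x)=\big(c,\ z+\lambda(cy)\big).
\]
This uses $k_0=2^{s+q}$ colors, each equally often.

Consider distinct colors $(c,\alpha)$ and $(c',\alpha')$. Moving in a direction $i>m$ preserves the color,
and moving to another task in a direction $i\leq m$ changes $c$. So the two colors do not communicate
if $c=c'$. Let $c\neq c'$ and $i\leq m$. With probability $N^{-2}$, the sums for $X$ and $X^{(i)}$ are
$c$ and $c'$. Given this event, the pair $(y,z)$ of $X$ is uniform, and the pair of $X^{(i)}$ is
$(y+y_0,z+z_0)$, where $y_0$ and $z_0$ depend only on $i$ and $c+c'$. The linear map
\[
(y,z)\mapsto\big(z+\lambda(cy),\ z+\lambda(c'y)\big)
\]
is onto, because the sum of its two components is $\lambda((c+c')y)$ and $c+c'\neq0$.
Thus the second components of the two colors equal $(\alpha,\alpha')$ with conditional probability $2^{-2q}$.
Each direction $i\leq m$ contributes exactly $1/k_0^2$, and $w\leq m/k_0^2$ for every pair of distinct colors.

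The number $k_0=2^{\lfloor(m+1)s/2\rfloor}$ is the largest power of two whose square is at most $N^{m+1}$.
So $k$ divides $k_0$. Merging the colors in groups of $k_0/k$ gives $w\leq m/k^2$ for every pair of distinct groups.
\qed

\subsection{Mapping Strategies for Two-Dimensional Grids}
\label{twodim}
In two dimensions, the first step of the staircase has an exact form.

\begin{theorem}
\label{thm:two}
Let $d=2$.
\begin{itemize}
\item[(a)] We always have $\Cdir\geq1$, with equality if $k$ divides one of the sides.
\item[(b)] If $k\geq P_1+P_2$, then $\Cdir\geq2$.
\item[(c)] If $P_1=P_2=N$ and $N\leq k\leq2N$, then $\Cdir\leq k/N$.
\end{itemize}
\end{theorem}

Part (c) shows that the conclusion of (b) fails on square grids for $N\leq k<2N$.

{\it Proof: }
(a) Lemma~\ref{lem:reduce} with $m=1$ gives $I(\pi)\geq1-1/k$, and (\ref{eqn:avg}) gives $C(\pi)\geq1$.
If $k$ divides $P_i$, the mapping $x\mapsto x_i\bmod k$ has $w(a,b)=1/k^2$ for all $a\neq b$.
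This is the row-wise or column-wise scheme of~\cite{percs}.

(b) We use a dimension count, as in eigenvalue interlacing~\cite{haemers}. For $u\in\mathbb{R}^k$,
let $F(x)=u_{\pi(x)}$. Require all row sums and column sums of $F$ to vanish. These linear conditions have
rank at most $P_1+P_2-1<k$, since the row sums and the column sums have the same total.
So they have a solution $u\neq0$. As the colors have equal size, $\sum_au_a=0$.
Also $\E[F(X)F(X^{(i)})]=0$ for $i=1,2$. Therefore
\[
\frac4k\sum_au_a^2=\sum_{i=1}^2\E\big(F(X)-F(X^{(i)})\big)^2=\sum_{a\neq b}w(a,b)(u_a-u_b)^2
\leq\frac{C(\pi)}{k^2}\cdot2k\sum_au_a^2 ,
\]
and $C(\pi)\geq2$.

(c) Number the rows and columns from zero, and note that $S\leq N$. For $0\leq j<k-N$, let one color
consist of the cells of column $j$ in rows $jS,\dots,jS+S-1$ modulo $N$.
Since $(k-N)S=N(N-S)$, every row loses exactly $N-S$ cells. Give the remaining $S$ cells of each row a new color.
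Each color now lies in a line of its own.

If two colors lie in parallel lines, at most $S$ pairs of their tasks communicate.
If they lie in crossing lines, every communicating pair contains the crossing cell, and again there are
at most $S$ pairs. So $w(a,b)\leq S/N^3$ and $C(\pi)\leq k^2S/N^3=k/N$.
\qed

\subsubsection*{The $256\times256$ Grid}
On the actual machine, $P_1P_2=128k\leq2^{16}$. Suppose that the sides are powers of two.
If $P_2\leq128$, then $k$ divides $P_1$. By (\ref{eqn:tau}) and Theorem~\ref{thm:two}(a), the D-link
throughput $20h$ obtained in~\cite{percs} is then optimal.

Otherwise $P_1=P_2=256$, $k=512$, $n_d=1$ and $h=16$. Each message has size $1/512$.
Giving half a row to each supernode puts $128^2$ messages on one D-link, for a D-link throughput of $1.25$~GB/s.
Giving each supernode an $8\times16$ block puts $8\cdot16^2$ messages on one D-link, for $10$~GB/s.

\begin{theorem}
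\label{thm:256}
For the $256\times256$ grid on $512$ supernodes, the optimal D-link throughput under direct routing is
$160$~GB/s. It is attained by a mapping whose throughput over all three types of links is at least $80$~GB/s.
\end{theorem}

{\it Proof: }
By Theorem~\ref{thm:two}(b) and (\ref{eqn:tau}), no mapping exceeds $10h=160$~GB/s.

We build the mapping from the Hadamard code. Label the rows by $(x,s)$ and the columns by $(y,t)$,
where $x,y\in\F_2^7$ and $s,t\in\F_2$. The task in this row and column gets the color
\[
\big(v,\ s+\ip{v}{x},\ t+\ip{v}{y}\big),\qquad\mbox{where }v=x+y.
\]
The color $(v,\alpha,\alpha')$ has $128$ tasks. It has one in each row with $s=\alpha+\ip{v}{x}$, and one
in each column with $t=\alpha'+\ip{v}{y}$. Two colors with different $v$ share $64$ rows and $64$ columns.
Two distinct colors with the same $v$ share $128$ rows and no column, or $128$ columns and no row, or no line at all.
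So a D-link carries at most $128/512=1/4$ units, which gives $160$~GB/s.

Now consider the L-links. Number the supernodes so that the number modulo $32$ is given by the first
five bits of $v$. Place the tasks within each supernode arbitrarily. Distinct tasks of one color never
communicate, so only traffic between supernodes matters. Each value of $v$ occurs twice in every row and
twice in every column. A task therefore sends at most $16$ messages to the supernodes in one residue class
modulo $32$, and receives at most $16$ from them.

The L-link from node $i$ to node $j$ carries what the four tasks of node $i$ send to residue class $j$,
and what the four tasks of node $j$ receive from residue class $i$. Its load is at most
$2\cdot4\cdot16/512=1/4$. Even for an LR-link, the throughput is at least $4\times5/(1/4)=80$~GB/s.
\qed

\subsection{Mapping Strategies for the Butterfly Pattern}
\label{butterfly}
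When all sides equal two, Transpose becomes the hypercube pattern of the radix-two FFT.
The blocks of Section~\ref{general} would now have to fix about $2\log k$ coordinates.
Each costs $1/2$, so the congestion would be about $\log k$. Here one can do better, by letting
neighboring blocks extend in different directions. There is no conflict with (\ref{eqn:finite}),
whose error term is large in this range.

\begin{theorem}
\label{thm:cube}
Let all sides equal two, let $k\to\infty$, and let $d\geq2\log k+2\log\log k+4$.
Then $\Cdir\leq(3/4+o(1))\log k$.
\end{theorem}

{\it Proof: }
The following eight edges form a perfect matching of $\{0,1\}^4$:
\[
000{*},\quad111{*},\quad01{*}0,\quad10{*}1,\quad1{*}00,\quad0{*}11,\quad{*}010,\quad{*}101 .
\]
This matching is known from the study of subcube partitions~\cite{savicky,filmus}.
Two of its edges with the same direction differ in all three fixed positions.
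So if two adjacent vertices lie on different edges of the matching, those edges have different directions.

Let $b=\lceil\frac12\log(k\log k)\rceil$; then $4b\leq d$. Divide the first $4b$ coordinates into four groups
of size $b$. Our blocks will not depend on the remaining coordinates, so we may assume $d=4b$.
Let $\sigma(x)\in\{0,1\}^4$ list the parities of the four groups of $x$. Let $j(x)$ be the direction
of the matching edge through $\sigma(x)$. The block of $x$ consists of all tasks that agree with $x$
outside group $j(x)$, which we call its free group. All these tasks have the same matching edge.
The blocks therefore partition $\Omega$, and there are $V=2^{3b}$ of them.
Exactly $3b$ directions lead out of a block, so we may take $\Delta=3b/2$.

Let $x\in A$ and $x'\in B$ be adjacent tasks in distinct blocks. The coordinate in which they differ
belongs to neither free group. Hence $\sigma(x)$ and $\sigma(x')$ are adjacent and lie on different
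matching edges, so the two free groups are different. The block $A$ determines $x$ outside its free group.
Inside that group, $x$ agrees with $x'$, which is determined there by $B$.
Thus $A$ and $B$ determine $x$, and likewise $x'$. We may therefore take $\rho=2^{-4b-1}$.

Now $V\geq k^{3/2}$, and $k$ divides $V$ because both are powers of two. In Lemma~\ref{lem:random},
\[
\theta=6k/V+4k^2\,2^{-4b}\leq6/\sqrt k+4/(\log k)^2 .
\]
So $\gamma\to0$ and $\Cdir\leq(1+o(1))\,3b/2=(3/4+o(1))\log k$.
\qed

\section{Mapping Strategies for Indirect Routing}
\label{indirect}
We now find the optimum under indirect routing and compare the two schemes, each with its best mapping.

\subsection{Routing Scheme}
All data leaving a supernode is divided equally among its $kn_d$ D-links, self-loops included, and
then forwarded to its destination~\cite{percs}. A link from $a$ to $b$ thus carries a $1/(kn_d)$
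fraction of the data leaving $a$, and the same fraction of the data entering $b$.
With $I_a=k\sum_{b\neq a}w(a,b)$, the congestion is $\max_{a\neq b}(I_a+I_b)$.

\subsection{Principles}
Only load reduction matters here. The next lemma is essentially the classical isoperimetric
bound~\cite{lindsey}; we derive it for completeness.

\begin{lemma}
\label{lem:indirect}
Fix $1\leq j\leq d$. If $k$ divides $P_1\cdots P_j$, then $\Cind\leq2j$.
If $k\to\infty$ and $P_1\cdots P_{j-1}=o(k)$, then $\Cind\geq2j-o(1)$.
\end{lemma}

{\it Proof: }
A mapping that depends only on the first $j$ coordinates has $I_a\leq j$ for all $a$.
This gives the first claim. For the second, the average of the $I_a$ is $I(\pi)$, so the congestion
is at least $2I(\pi)$. For $|K|=j-1$ we have $p_a(z)\leq P_K/k$, and hence $\beta_K\leq P_K/k=o(1)$.
Lemma~\ref{lem:reduce} gives $I(\pi)\geq j-o(1)$.
\qed

\subsection{Comparison with Direct Routing}

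\begin{corollary}
\label{cor:equal}
Fix $d$ and $0<\kappa\leq(d+1)/2$ with $\kappa\neq3/2$. Let all sides equal $N$ and let $k=N^\kappa$,
where $N$ and $k$ are powers of two. As $N\to\infty$,
\[
\Cdir\to\max\{1,\lceil2\kappa\rceil-1\}\qquad\mbox{and}\qquad\Cind\to2\lceil\kappa\rceil.
\]
\end{corollary}

{\it Proof: }
Let $m=\max\{1,\lceil2\kappa\rceil-1\}$. Then $m\leq d$ and $k^2\leq N^{m+1}$.
For $1\leq r<m$ we have $T_r=N^{r+1}=o(k^2)$, so Theorem~\ref{thm:main}(a) gives the lower bound on $\Cdir$.
If $m=1$, the mapping $x\mapsto x_1\bmod k$ has congestion one. If $m=2$, then $\kappa<3/2$ and
Theorem~\ref{thm:main}(b) applies. If $m\geq3$, Lemma~\ref{lem:field} applies.
The limit of $\Cind$ follows from Lemma~\ref{lem:indirect} with $j=\lceil\kappa\rceil\leq d$.
\qed

Table~\ref{tab:steps} lists the first steps. The ratio tends to one as $\kappa$ grows.

\begin{table}[h]
\begin{center}
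\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\kappa$ & $(0,1]$ & $(1,3/2)$ & $(3/2,2]$ & $(2,5/2]$ & $(5/2,3]$ & $(3,7/2]$\\
\hline\hline
Direct & 1 & 2 & 3 & 4 & 5 & 6\\
Indirect & 2 & 4 & 4 & 6 & 6 & 8\\
Ratio & 2 & 2 & $4/3$ & $3/2$ & $6/5$ & $4/3$\\
\hline
\end{tabular}
\end{center}
\caption{Limiting optimal congestion for equal sides $N$, with $k=N^\kappa$ and $d\geq2\kappa-1$}
\label{tab:steps}
\end{table}

{\bf Square grids: }
Let $d=2$ and $P_1=P_2=N$, with $N$ and $k$ powers of two. Suppose that $k/N\to\infty$ and
$k=o(N^{3/2}/\log N)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:indirect} give $\Cdir\to2$ and $\Cind\to4$.
So the factor of two found in~\cite{percs} holds again when rows are far too long for a supernode.
On the other hand, a single message already gives $w(a,b)\geq N^{-3}$. For $k>2N^{3/2}$ this implies
$\Cdir>4\geq\Cind$. The better routing scheme thus changes at $k=N^{3/2}$, up to a logarithmic factor.

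{\bf One long side: }
Fix $d\geq3$, and let $M\to\infty$ through powers of two. Take
\[
P_1=M^{2d-3},\qquad P_2=\dots=P_d=M^2,\qquad k=M^{2d-2}.
\]
Then $P_1=o(k)$ and $k$ divides $P_1P_2$, so $\Cind\to4$.
Also $T_1=M^{4d-6}$, and $T_r=M^{2d-3+2r}$ for $r\geq2$. Thus $T_r\leq k^2/M$ for $r<d$, while $T_d=k^2M$.
Theorem~\ref{thm:main} gives $\Cdir\to d$. Here a mapping can keep the traffic of $d-2$ dimensions inside
the supernodes, but direct routing gains nothing from this possibility. For $d\geq5$ it is the worse scheme,
by a factor tending to $d/4$.

{\bf Butterfly: }
A subset $A$ of $\{0,1\}^d$ has at least $|A|\log(2^d/|A|)$ boundary edges, with equality for
subcubes~\cite{harper}. Hence $I_a\geq\frac12\log k$ for every color, and $\Cind=\log k$.
In the setting of Theorem~\ref{thm:cube}, direct routing is therefore better by a factor of at least $4/3-o(1)$.

{\it Remark: }We leave two questions open. The first is the value of $\Cdir$ close to the thresholds
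in general, including the case $\kappa=3/2$. The second is the constant for the butterfly pattern,
which our bounds place between $1/2$ and $3/4$.

\appendix
\section{Load Reduction: Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}
We use the orthogonal decomposition on a product space~\cite[Section 8.3]{odonnell}.
Every $g:\Omega\to\mathbb{R}$ is a sum of pairwise orthogonal functions $g^U$, indexed by $U\subseteq[d]$,
such that $\E[g\mid X_K]=\sum_{U\subseteq K}g^U$ for every $K$.
Apply this to the indicator $1_a$ of each color, and put $W_U=\sum_a\E[(1_a^U)^2]\geq0$.
Since $p_a(X_K)=\E[1_a\mid X_K]$, we get
\[
\beta_K=\sum_{U\subseteq K}W_U,\qquad\mbox{and in particular}\qquad\sum_UW_U=1.
\]
Given their common $i$-line, $X$ and $X^{(i)}$ are independent and uniform on it. Hence
\[
\Pr[\pi(X)\neq\pi(X^{(i)})]=1-\beta_{[d]\setminus\{i\}}=\sum_{U\ni i}W_U,
\]
and $I(\pi)=\sum_U|U|\,W_U$.

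Let $U$ have size $u\leq m-1$. Since $d\geq m$, the number of sets of size $m-1$ that contain $U$ is
$\binom{d-u}{m-1-u}\geq\binom{m-u}{m-1-u}=m-u$. Therefore
\[
m-I(\pi)=\sum_U(m-|U|)W_U\leq\sum_{|U|\leq m-1}(m-|U|)W_U\leq\sum_{|K|=m-1}\beta_K .
\]
\qed

\section{Random Blocking: Proof of Lemma~\ref{lem:random}}
\label{app:random}
Let $Z$ be the sum of a random sample of fixed size from a population of numbers in $[0,\omega]$,
and suppose that $\E Z\leq\nu$. We use the Chernoff bounds
\begin{align}
\Pr[Z\geq t]&\leq2^{-t/\omega}&&\mbox{for }t\geq6\nu,\label{eqn:ch1}\\
\Pr[Z\geq(1+\gamma)\nu]&\leq e^{-\gamma^2\nu/(3\omega)}&&\mbox{for }0\leq\gamma\leq1.\label{eqn:ch2}
\end{align}
They hold for sampling without replacement, because the moment generating function is then at most
that for sampling with replacement~\cite[Theorem 4]{hoeffding}.

Assign $V/k$ blocks to each color, uniformly at random. We first bound the traffic between a color
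and a block, and then the traffic between two colors.

For a color $a$ and a block $B$, let $Z_{a,B}$ be the sum of $w(A,B)$ over the blocks $A\neq B$ of color $a$.
This is a sample sum with values in $[0,\rho]$ and mean at most $\Delta/(kV)$. Put
\[
t=\frac{6\Delta}{kV}+4\rho\log V .
\]
By (\ref{eqn:ch1}), $\Pr[Z_{a,B}\geq t]\leq V^{-4}$. Call $a$ {\em good} if $Z_{a,B}<t$ for all $B$.
This depends only on the set of blocks of color $a$. The probability that some color is not good is
at most $kV\cdot V^{-4}\leq1/4$.

Now fix $a\neq b$. Condition on the set of blocks of color $a$, and suppose that $a$ is good.
The blocks of color $b$ form a uniformly random $1/(k-1)$ fraction of the remaining blocks, and $w(a,b)$
is the sum of $Z_{a,B}$ over them. The values $Z_{a,B}$ lie in $[0,t]$. Their total over the remaining
blocks is at most $(V/k)(\Delta/V)=\Delta/k$. So the conditional mean of $w(a,b)$ is at most
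$\nu=\Delta/(k(k-1))$. Since $t/\nu\leq\theta$, inequality (\ref{eqn:ch2}) bounds the conditional
probability that $w(a,b)\geq(1+\gamma)\nu$ by
\[
e^{-\gamma^2/(3\theta)}=k^{-3}.
\]

There are fewer than $k^2$ pairs of colors, so the total probability of failure is at most $1/4+1/k<1$.
Hence some assignment has $C(\pi)\leq k^2(1+\gamma)\nu=(1+\gamma)\Delta\,k/(k-1)$.
\qed

\end{document}
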